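# Sharp conditions for asymptotic normality in spatial regression with differential regularization under mesh refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial regression with differential regularization estimates regression coefficients and a spatial field by penalized least squares on a finite element mesh. Ferraccioli, Sangalli and Finos proved asymptotic normality for a fixed mesh, treating the true field as a finite element function. Here the mesh size $h$ and the smoothing parameter $\lambda$ both tend to zero, and the field is any non-affine $C^2$ function. We assume a regular i.i.d. design, with covariates that are not purely spatial, and shape-regular meshes that are quasi-uniform or finer than $\lambda^{1/4}$. We find necessary and sufficient conditions on $(h,\lambda)$ for the coefficients to have the efficient normal limit for all such covariates. With about $n$ nodes, the exact range is $n^{-2}\ll\lambda\ll n^{-1/2}$ if the field satisfies the Neumann condition imposed by the method, and $n^{-2}\ll\lambda\ll n^{-2/3}$ otherwise. With one extra logarithmic factor, we prove a joint root-$n$ limit for the coefficients and the whole field in a weak norm. When the Neumann condition fails and $h=o(n^{-1/6})$, generalized cross-validation over a wide range of $\lambda$ gives an asymptotically exact Wald test.

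*Keywords:* boundary bias, finite elements, partially linear model, roughness penalty.

*2020 MSC:* Primary 62G20, Secondary 62G08, 65N30

## 1. Introduction

This work determines when root-$n$ inference is valid for Spatial Regression with Partial Differential Equation regularization (SR-PDE), the method introduced in [17]. The model is $z_i=\mathbf w_i^\top\boldsymbol\beta+f(\mathbf p_i)+\epsilon_i$, with locations $\mathbf p_i$ in a planar domain of possibly complicated shape. The field is fitted by linear finite elements. The penalty is $\lambda$ times the squared norm of a discrete Laplacian with Neumann boundary conditions.

Theorems 1 and 2 of Ferraccioli, Sangalli and Finos [12] give the asymptotic normality of the estimators of $f$ and $\boldsymbol\beta$ when $\lambda=o(n^{-1/2})$. The triangulation is fixed and $f$ is identified with a finite element function, so the model is finite-dimensional. The associated resampling tests are developed further in [5, 13]. Mesh refinement is studied in [1], which bounds bias and variance in the model without covariates. We know of no limit distribution for the discrete SR-PDE estimators under refinement.

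More is known for related methods. Root-$n$ normality of partial splines goes back to [14]. The bias due to smoothing is analyzed in [15, 18], and for thin plate splines in [11]; joint limits with point values of a univariate function are obtained in [8]. The closest results on triangulations give sufficient conditions for $C^1$ elements. For bivariate splines, the arXiv version of [21] requires three bounded derivatives, $N=O(n^{1/3})$ triangles and, in our normalization, $\lambda=o(n^{-1/2}/N)$. For a proportional hazards model, [19] requires $o(n^{1/2})$ basis functions and a true field that satisfies the Neumann condition. Neither result covers the linear elements of SR-PDE, which do not belong to $H^2$.

We obtain conditions that are necessary as well as sufficient. Let $h$ be the mesh size and $\partial_\nu$ the outer normal derivative, and set

$$
\ell=h+\lambda^{1/4},\qquad
b_n=\begin{cases}h^4+\lambda&\text{if }\partial_\nu f=0\text{ a.e. on the boundary},\\ h^4+\lambda/\ell&\text{otherwise.}\end{cases}\tag{1}
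$$

Fix a non-affine $C^2$ field. Under the mesh and random design assumptions of Section 3, $\hat{\boldsymbol\beta}$ has the efficient normal limit for all admissible covariates and errors if and only if

$$
n\ell^2\to\infty\qquad\text{and}\qquad\sqrt n\,b_n\to0.\tag{2}
$$

The domain may have holes and re-entrant corners, and there may be more nodes than observations. If $n\ell^2/\log n\to\infty$, the second condition in (2) is also necessary and sufficient for a joint root-$n$ limit of $\hat{\boldsymbol\beta}$ and $\hat f$. This limit holds in a weak norm, a device familiar from [3].

Boundary conditions are known to affect convergence rates [1, 16]. By (2), they also change the range of valid inference: if $\partial_\nu f\neq0$, the condition $\lambda=o(n^{-1/2})$ is no longer enough. For smooth domains and sampling densities, and $h=o(n^{-1/6})$, we compute the bias at the new threshold as a boundary integral. When $\partial_\nu f\neq0$ and $h=o(n^{-1/6})$, we also show that generalized cross-validation (GCV) stays below this threshold. The GCV results in [7] concern modified univariate spline estimators, whereas our estimator is left unchanged.

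Section 2 recalls the model and its discretization. Section 3 contains the limit theorems. Section 4 treats testing with a data-driven $\lambda$, and Section 5 discusses the scope of the results.

## 2. Model

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary. We observe

$$
z_i=\mathbf w_i^\top\boldsymbol\beta+f(\mathbf p_i)+\epsilon_i,\qquad i\in\{1,\dots,n\},
$$

where $\mathbf p_i\in\Omega$, $\mathbf w_i\in\mathbb R^q$, and the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Throughout, $f$ is the restriction of a compactly supported $C^2$ function on $\mathbb R^2$. It need not satisfy any boundary condition. Other functions in $H^2(\Omega)$ are extended to $H^2(\mathbb R^2)$ by a fixed bounded extension operator.

### 2.1. Finite elements

Let $\mathcal T=\mathcal T_n$ be a conforming triangulation whose union $\Omega_{\mathcal T}$ contains $\bar\Omega$. Write $h_T$ for the diameter of a triangle $T$, and $h=\max_Th_T$. Let $V$ be the space of continuous piecewise linear functions, $\boldsymbol\psi=(\psi_1,\dots,\psi_{N_{\mathcal T}})^\top$ its nodal basis, and $\mathcal I$ the nodal interpolation operator.

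The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega_{\mathcal T})$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are also taken on $\Omega_{\mathcal T}$, and $\|\cdot\|_\partial$ is the norm of $L^2(\partial\Omega)$. The discrete Neumann Laplacian $L:V\to V$ is defined by

$$
(Lu,v)=(\nabla u,\nabla v),\qquad v\in V.
$$

If $u=\mathbf u^\top\boldsymbol\psi$, then $\|Lu\|^2=\mathbf u^\top\mathbf P\mathbf u$. Here $\mathbf P=\mathbf R_1\mathbf R_0^{-1}\mathbf R_1$, with $\mathbf R_0$ and $\mathbf R_1$ the mass and stiffness matrices.

### 2.2. Discrete estimator

For $x,y\in\mathbb R^n$ let $\langle x,y\rangle_n=x^\top y/n$, with norm $\|\cdot\|_n$. In such expressions, a function stands for the vector of its values at the locations. Let $\mathbf W$ have rows $\mathbf w_i^\top$ and let $\boldsymbol\Psi=(\psi_k(\mathbf p_i))_{i,k}$. The estimator $(\hat{\boldsymbol\beta},\hat f)$ of [12, 17] minimizes

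$$
\|\mathbf z-\mathbf W\boldsymbol\beta-u\|_n^2+\lambda\|Lu\|^2
$$

over $\mathbb R^q\times V$, where $\lambda>0$.

Put $a_n(u,v)=\langle u,v\rangle_n+\lambda(Lu,Lv)$. This form is positive definite, because the kernel of $L$ consists of the constants. Define $Sy\in V$ by $a_n(Sy,v)=\langle y,v\rangle_n$ for all $v\in V$, and set

$$
\mathbf H=\boldsymbol\Psi(\boldsymbol\Psi^\top\boldsymbol\Psi+n\lambda\mathbf P)^{-1}\boldsymbol\Psi^\top,\qquad\boldsymbol\Lambda=\mathbf I-\mathbf H.
$$

Then

$$
\hat{\boldsymbol\beta}=(\mathbf W^\top\boldsymbol\Lambda\mathbf W)^{-1}\mathbf W^\top\boldsymbol\Lambda\mathbf z,\qquad\hat f=S(\mathbf z-\mathbf W\hat{\boldsymbol\beta}),\tag{3}
$$

$$
K_n(x,y):=x^\top\boldsymbol\Lambda y/n,\qquad K_n(y,y)=\min_{u\in V}\{\|y-u\|_n^2+\lambda\|Lu\|^2\}.\tag{4}
$$

The inverse in (3) exists when $[\mathbf 1,\mathbf W]$ has full column rank. Under our assumptions this has probability tending to one.

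Diagonalizing $\boldsymbol\Psi^\top\boldsymbol\Psi$ and $\mathbf P$ simultaneously shows that $\boldsymbol\Lambda$ has an orthonormal eigenbasis that does not depend on $\lambda$. Its eigenvalues are

$$
\mu_j=\frac{\lambda\kappa_j}{1+\lambda\kappa_j},\qquad\kappa_j\in[0,\infty],\tag{5}
$$

where the $\kappa_j$ do not depend on $\lambda$. Hence $0\preceq\boldsymbol\Lambda\preceq\mathbf I$, the matrix $\boldsymbol\Lambda$ increases with $\lambda$, and $\lambda\,d\boldsymbol\Lambda/d\lambda=\mathbf H\boldsymbol\Lambda$.

## 3. Asymptotic properties

In this section the meshes and $\lambda=\lambda_n$ are deterministic, and $\ell$ and $b_n$ are given by (1). The following assumptions are in force.

**Assumption 1.** There is $c_0>0$ such that:

(i) $h\to0$, and every $T\in\mathcal T$ has angles at least $c_0$ and satisfies $|T\setminus\Omega|\le h_T|T|/c_0$;

(ii) $\lambda\to0$ and $\min_Th_T+\lambda^{1/4}\ge c_0\ell$.

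Part (i) covers shape-regular triangulations of a polygon. It also covers quasi-uniform triangulations that overshoot a smooth boundary by $O(h^2)$. The inequality in (ii) holds for quasi-uniform meshes, and for arbitrarily graded meshes with $h=O(\lambda^{1/4})$. It implies that

$$
\lambda^{1/4}\ge c_0\ell/2\qquad\text{or}\qquad\min_Th_T\ge c_0\ell/2.\tag{6}
$$

**Assumption 2.** The pairs $(\mathbf p_i,\mathbf w_i)$ are i.i.d. and independent of the errors. The locations have a density $\pi$ that is bounded away from zero and infinity on $\Omega$. Moreover, $\mathbf w_i=\mathbf m(\mathbf p_i)+\boldsymbol\eta_i$, where $\mathbf m\in H^2(\Omega)^q$, $E(\boldsymbol\eta_i\mid\mathbf p_i)=0$, $E(|\boldsymbol\eta_i|^2\mid\mathbf p_i)$ is bounded, and $\boldsymbol\Gamma=E(\boldsymbol\eta_i\boldsymbol\eta_i^\top)$ is nonsingular.

Positive constants $c,C$ depend only on $\Omega$, $c_0$, $f$ and the laws of the design and errors. Inequalities are asserted for all large $n$.

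Let $\langle x,y\rangle=\int_\Omega xy\,\pi$, with norm $\|\cdot\|_\pi$. On $V$ let $a(u,v)=\langle u,v\rangle+\lambda(Lu,Lv)$, with norm $\|\cdot\|_a$. For $\varphi\in H^2$ define $u_\varphi\in V$ by $a(u_\varphi,v)=\langle\varphi,v\rangle$ for all $v\in V$, and put $r_\varphi=\varphi-u_\varphi$. The bias of both estimators is governed by the positive semidefinite form

$$
K(\zeta,\varphi)=\langle\zeta,r_\varphi\rangle=\langle r_\zeta,r_\varphi\rangle+\lambda(Lu_\zeta,Lu_\varphi).
$$

As in (4), $K(\varphi,\varphi)=\min_{u\in V}\{\|\varphi-u\|_\pi^2+\lambda\|Lu\|^2\}$.

### 3.1. Finite element estimates

We use some standard facts [2, Chapter 4]. If $v$ is affine on $T$, then

$$
\|\nabla v\|_{L^2(T)}\asymp\operatorname{osc}_Tv,\qquad\|v\|_{L^r(T)}\asymp h_T^{2/r}\max_T|v|,\quad r\in\{1,2\}.\tag{7}
$$

These relations give the inverse inequalities. With Assumption 1(i), they also give $\|v\|^2_{L^2(T\setminus\Omega)}\le Ch\|v\|^2_{L^2(T)}$, so that $\|v\|_\pi\asymp\|v\|$ on $V$. For $r\in\{2,\infty\}$,

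$$
\|\varphi-\mathcal I\varphi\|_{L^r(T)}+h_T\|\nabla(\varphi-\mathcal I\varphi)\|_{L^r(T)}\le Ch_T^2\|D^2\varphi\|_{L^r(T)}.\tag{8}
$$

Put $\tau=\lambda^{1/2}$ and $\|v\|_\tau^2=\|v\|^2+\tau\|\nabla v\|^2$. By (6) and (7), $\|\nabla v\|\le C\ell^{-1}\|v\|_\tau$ on $V$. The trace inequality $\|v\|_\partial^2\le C\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}$ [2, Theorem 1.6.6] therefore yields

$$
\|v\|_\partial\le C\ell^{-1/2}\|v\|_\tau,\qquad v\in V.\tag{9}
$$

Finally, for $v\in V$,

$$
(\nabla\mathcal I\varphi,\nabla v)=\int_{\partial\Omega}v\,\partial_\nu\varphi+R_\varphi(v),\qquad|R_\varphi(v)|\le C\|\varphi\|_{H^2}\|v\|,\qquad|R_f(v)|\le C\|v\|_1.\tag{10}
$$

Indeed, Green's formula gives

$$
R_\varphi(v)=-\int_\Omega v\Delta\varphi+\int_\Omega\nabla(\mathcal I\varphi-\varphi)\cdot\nabla v+\int_{\Omega_{\mathcal T}\setminus\Omega}\nabla\mathcal I\varphi\cdot\nabla v.
$$

On each triangle, replacing $\nabla v$ by $v$ costs a factor $h_T^{-1}$. In the second integral this is offset by (8). In the third, whose integrand is constant on $T$, it is offset by Assumption 1(i).

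The first lemma uses De Giorgi's truncation method; see [10] for a finite element version under conditions on the angles. We absorb the triangles that cross a level set by the hole-filling device of [22].

**Lemma 1.** *Under Assumption 1(i), $\|u\|_\infty\le C(\rho^{-1}\|u\|+\rho\|Lu\|)$ for all $u\in V$ and $\rho\in(0,1]$.*

**Proof.** Suppose that $\rho^{-1}\|u\|+\rho\|Lu\|\le1$, so that $\|\nabla u\|^2=(Lu,u)\le1$. For a level $t$, let $D_t$ be the union of the triangles with $\max_Tu>t$. Put $E_t=\int_{D_t}|\nabla u|^2$ and $v_t=\mathcal I\{(u-t)_+\}$. Then $v_t$ vanishes outside $D_t$, and $\|\nabla v_t\|_{L^2(T)}\le C\|\nabla u\|_{L^2(T)}$ by (7).

Suppose that $|D_t|\le|\Omega|/2$. The Sobolev–Poincaré inequality for functions vanishing on half of $\Omega$ gives

$$
\|v_t\|\le C\|\nabla v_t\|_1\le C(|D_t|E_t)^{1/2}.
$$

Let $t'>t$ satisfy $t'-t\ge AE_t^{1/2}$, with $A$ a large constant. By (7), $u$ oscillates by at most $(t'-t)/2$ on each triangle of $D_{t'}$. Thus $v_t=u-t\ge(t'-t)/2$ on $D_{t'}$, and $|D_{t'}|\le CA^{-2}|D_t|$. Moreover,

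$$
E_{t'}-C(E_t-E_{t'})\le(\nabla u,\nabla v_t)=(Lu,v_t)\le C\rho^{-1}(|D_t|E_t)^{1/2}.
$$

By Young's inequality, $E_{t'}\le\theta E_t+C_1\rho^{-2}|D_t|$, where $\theta\in(0,1)$ and $C_1$ do not depend on $A$. Choose $A$ so large that $|D_{t'}|\le\theta|D_t|/2$. Then $\Phi_t=E_t+2C_1\theta^{-1}\rho^{-2}|D_t|$ satisfies $\Phi_{t'}\le\theta\Phi_t$.

For a large constant $t_0$, (7) gives $u\ge t_0/2$ on $D_{t_0}$. Hence $|D_{t_0}|\le4\rho^2/t_0^2\le|\Omega|/2$ and $\Phi_{t_0}\le C_2$. Set $t_{j+1}=t_j+A(C_2\theta^j)^{1/2}$. By induction $\Phi_{t_j}\le C_2\theta^j$, so $|D_{t_j}|\to0$ and $u\le\lim_jt_j\le C$. The same argument applies to $-u$. $\square$

Taking $\rho=\lambda^{1/4}$, and then using (6) and (7), we obtain for $v\in V$

$$
\|v\|_\infty\le C\lambda^{-1/4}\|v\|_a,\qquad\|v\|_\infty\le C\ell^{-1}\|v\|_a.\tag{11}
$$

The first bound holds for every $\lambda\in(0,1]$, without Assumption 1(ii).

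The next lemma confines the influence of the boundary to a layer of width $\ell$. It uses conjugation by an exponential weight, as in [9]. For $U=(y,g)$ and $X=(v_1,v_2)$ in $V\times V$, put $\|U\|_\tau^2=\|y\|_\tau^2+\|g\|_\tau^2$ and

$$
B(U,X)=\langle y,v_1\rangle+\tau(\nabla g,\nabla v_1)+(g,v_2)-\tau(\nabla y,\nabla v_2).
$$

Let $d$ be the distance from $\partial\Omega$ and $\omega=\exp(\gamma d/\ell)$. Define $Mv=\mathcal I(\omega v)$, acting componentwise on pairs.

**Lemma 2.** *There is $\gamma_0\in(0,1]$ such that, for $0\le\gamma\le\gamma_0$ and all $U$,*

$$
\|MU\|_\tau\le C\sup_{\|X\|_\tau=1}B(U,MX).
$$

**Proof.** For $X=(y+\theta g,\,g-\theta y)$ and a small constant $\theta>0$,

$$
B(U,X)=\|y\|_\pi^2+\|g\|^2+\theta\{\langle y,g\rangle-(y,g)\}+\theta\tau(\|\nabla y\|^2+\|\nabla g\|^2)\ge c\|U\|_\tau^2.
$$

This proves the case $\gamma=0$.

In general, let $\omega_T$ be the value of $\omega$ at one vertex of $T$. On $T$ we have $M^{\pm1}v=\omega_T^{\pm1}(v+e^\pm)$, where $e^\pm$ is affine and $\max_T|e^\pm|\le C\gamma(h_T/\ell)\max_T|v|$. Since $h_T\le\ell$ and $\tau^{1/2}\le\ell$, (7) gives

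$$
\|e^\pm\|_{L^2(T)}+\tau^{1/2}\|\nabla e^\pm\|_{L^2(T)}\le C\gamma\|v\|_{L^2(T)}.
$$

The factors $\omega_T^{\pm1}$ cancel on each triangle, so $|B(M^{-1}U,MX)-B(U,X)|\le C\gamma\|U\|_\tau\|X\|_\tau$. For small $\gamma$ this error is absorbed by the bound for $\gamma=0$. Replacing $U$ by $MU$ finishes the proof. $\square$

**Lemma 3.** *Let $\|\varphi\|_{H^2}\le1$. Then:*

*(a) $K(\varphi,\varphi)\le C(h^4+\lambda/\ell)\le C\ell^3$;*

*(b) $|K(f,\varphi)|\le Cb_n$;*

*(c) if $f$ is not affine on $\Omega$, then $K(f,f)\ge cb_n$.*

No boundary condition is placed on $\varphi$ in (b). This is what will leave the covariates free at the boundary.

**Proof.** (a) Put $y=u_\varphi-\mathcal I\varphi$, $g=\tau Lu_\varphi$ and $U=(y,g)$. For $v\in V$ we have $\langle r_\varphi,v\rangle=\tau(\nabla g,\nabla v)$ and $(g,v)=\tau(\nabla u_\varphi,\nabla v)$. By (10), $B(U,\cdot)=F_0+F_1$, where

$$
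F_0(X)=\langle\varphi-\mathcal I\varphi,v_1\rangle+\tau R_\varphi(v_2),\qquad F_1(X)=\tau\int_{\partial\Omega}v_2\,\partial_\nu\varphi.\tag{12}
$$

By Lemma 2 with $\gamma=0$, we can write $U=U_0+U_1$ with $B(U_j,\cdot)=F_j$, and $\|U_0\|_\tau\le C(h^2+\tau)$.

Now take $\gamma=\gamma_0$. On triangles meeting $\partial\Omega$ we have $|Mv_2|\le C\,\mathcal I|v_2|$, and $\|\mathcal I|v_2|\|_\tau\le C\|v_2\|_\tau$ by (7). Hence (9) gives $|F_1(MX)|\le C\tau\ell^{-1/2}\|X\|_\tau$, and likewise for $F_1(X)$. By Lemma 2,

$$
\|U_1\|_\tau+\|MU_1\|_\tau\le C\tau\ell^{-1/2},\qquad\|U\|_\tau\le C(h^2+\tau\ell^{-1/2})\le C\ell^{3/2}.\tag{13}
$$

Since $K(\varphi,\varphi)=\|\varphi-\mathcal I\varphi-y\|_\pi^2+\|g\|^2$, this proves (a).

(b) If $\partial_\nu f\neq0$, use (a) and the Cauchy–Schwarz inequality. Suppose that $\partial_\nu f=0$. The set $\{d\le t\}\cap\Omega_{\mathcal T}$ has area at most $Ct$, so $\|\omega^{-1}\|\le C\ell^{1/2}$. By (7), $\|v\|_1\le\|\omega^{-1}\|\|\omega v\|\le C\ell^{1/2}\|Mv\|$ on $V$. Applying this to $U_1$, and using the bound on $U_0$, gives

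$$
\|y\|_1+\|g\|_1\le C(h^2+\tau).
$$

For any $\zeta\in H^2$,

$$
K(\zeta,\varphi)=\langle\zeta-\mathcal I\zeta,r_\varphi\rangle+\tau(\nabla\mathcal I\zeta,\nabla g).\tag{14}
$$

With $\zeta=f$, (8) and (10) yield $|K(f,\varphi)|\le Ch^2(h^2+\|y\|_1)+C\tau\|g\|_1\le C(h^4+\lambda)$.

(c) Write $K=K(f,f)$ and $y=u_f-\mathcal If$. Then $\|Lu_f\|\le(K/\lambda)^{1/2}$ and $\|y\|\le C(K^{1/2}+h^2)$. By (9) and (13), $\|y\|_\partial\le C\ell$. We use the identity

$$
(\nabla\mathcal If,\nabla\mathcal I\zeta)=(Lu_f,\mathcal I\zeta)-(\nabla\mathcal I\zeta,\nabla y).\tag{15}
$$

If $\partial_\nu f=0$, take $\zeta=f$. The left side tends to $\int_\Omega|\nabla f|^2>0$. By (10), the right side is at most $C(K/\lambda)^{1/2}+o(1)$. Thus $K\ge c\lambda$.

Otherwise, fix a smooth $\zeta_0$ with $\int_{\partial\Omega}\zeta_0\,\partial_\nu f=1$. Let $\chi$ be smooth, equal to one on $\{d\le\ell\}$ and zero on $\{d\ge3\ell\}$, with $|D^j\chi|\le C\ell^{-j}$ for $j\le2$. For $\zeta=\zeta_0\chi$ we have $\|\mathcal I\zeta\|\le C\ell^{1/2}$, $\|\zeta\|_{H^2}\le C\ell^{-3/2}$ and $\partial_\nu\zeta=\partial_\nu\zeta_0$. By (10), the left side of (15) tends to one, and the right side is at most

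$$
C(K\ell/\lambda)^{1/2}+C\ell+C\ell^{-3/2}(K^{1/2}+h^2).
$$

Since $\ell^{-3}\le\ell/\lambda$ and $h\le\ell$, we conclude that $K\ge c\lambda/\ell$.

It remains to show that $K\ge ch^4$. In the first case of (6), this follows from $K\ge c\lambda$. In the second, take a disc in $\Omega$ on which $|D^2f|\ge c$. On a triangle $T$ in this disc, $f$ differs from a quadratic Taylor polynomial by $o(h_T^2)$, uniformly in $T$. By scaling, the squared $L^2(T)$ distance of this polynomial from the affine functions is at least $ch_T^4|T|$. Summing over these triangles gives $K\ge\|r_f\|_\pi^2\ge ch^4$. $\square$

### 3.2. Sampling estimates

We use the following matrix Bernstein inequality [20, Theorem 7.7.1]. Let $X_i$ be independent centered symmetric matrices with $X_i\preceq b\mathbf I$. Suppose that $\sum_iEX_i^2\preceq\mathbf D$, and let $v$ be the spectral norm of $\mathbf D$. For $t\ge v^{1/2}+b/3$, the largest eigenvalue of $\sum_iX_i$ exceeds $t$ with probability at most

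$$
4v^{-1}\operatorname{tr}(\mathbf D)\exp\{-t^2/(2v+2bt/3)\}.
$$

**Lemma 4.** *(a) $E\operatorname{tr}\mathbf H\le C\ell^{-2}$. Without Assumption 1(ii), $E\operatorname{tr}\mathbf H\le C\lambda^{-1/2}$ for all $\lambda\in(0,1]$.*

*(b) Suppose that $n\ell^2/\log n\to\infty$. Then the event $\mathcal E=\{a_n(v,v)\ge a(v,v)/2\text{ for all }v\in V\}$ has probability tending to one, and*

$$
\|Sf-u_f\|_n+\|Sf-u_f\|_\pi=o_P(n^{-1/2}).
$$

*(c) For each $\varphi\in H^2$, $EK_n(\varphi,\varphi)\le K(\varphi,\varphi)$ and $K_n(f,\varphi)=K(f,\varphi)+o_P(n^{-1/2})$.*

**Proof.** (a) Let $Y_i$ be the vector of values at $\mathbf p_i$ of an $a$-orthonormal basis of $V$. By (11), $|Y_i|^2\le R:=C\ell^{-2}$. Put $\mathbf G=EY_iY_i^\top$ and $\mathbf G_n=n^{-1}\sum_iY_iY_i^\top$. In this basis the penalty has matrix $\mathbf J=\mathbf I-\mathbf G\succeq0$. The form $a_n$ has matrix $\mathbf G_n+\mathbf J$, whose mean is $\mathbf I$. Since $(\mathbf G_n+\mathbf J)^{-1}\succeq2\mathbf I-(\mathbf G_n+\mathbf J)$,

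$$
E\operatorname{tr}\mathbf H=N_{\mathcal T}-E\operatorname{tr}\{\mathbf J(\mathbf G_n+\mathbf J)^{-1}\}\le N_{\mathcal T}-\operatorname{tr}\mathbf J=\operatorname{tr}\mathbf G\le R.
$$

The first bound in (11) gives the second assertion in the same way.

(b) The matrix $\mathbf G$ has norm one, because constants are not penalized. Apply the Bernstein inequality with $X_i=(\mathbf G-Y_iY_i^\top)/n$, $b=1/n$, $\mathbf D=R\mathbf G/n$ and $t=1/2$. It gives $P(\mathcal E^c)\le4Re^{-cn/R}\to0$.

For a nonrandom function $x$, let $\delta_x(v)=\langle x,v\rangle_n-\langle x,v\rangle$. Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_a$. Summing variances over the basis gives $E\|\delta_x\|_*^2\le R\|x\|_\pi^2/n$. On $\mathcal E$, the solution of $a_n(v,\cdot)=\delta$ satisfies $\|v\|_n^2+\|v\|_\pi^2\le6\|\delta\|_*^2$. Therefore

$$
a_n(v,\cdot)=\pm\delta_x\quad\Longrightarrow\quad E\{1_{\mathcal E}(\|v\|_n^2+\|v\|_\pi^2)\}\le\frac{C\|x\|_\pi^2}{n\ell^2}.\tag{16}
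$$

Now $a_n(Sf-u_f,\cdot)=\delta_{r_f}$ and $\|r_f\|_\pi^2\le C\ell^3$. The bound in (16) is thus $C\ell/n=o(1/n)$.

(c) Taking $u=u_\varphi$ in (4) proves the first assertion. For the second, split the sequence in two. Along indices with $\ell<n^{-1/4}$, the Cauchy–Schwarz inequality and Lemma 3(a) give $E|K_n(f,\varphi)|+|K(f,\varphi)|=O(\ell^3)=o(n^{-1/2})$. Along the other indices, (b) applies, and

$$
K_n(f,\varphi)=\langle\varphi,r_f\rangle_n-\langle\varphi,Sf-u_f\rangle_n.
$$

Since $\varphi$ is bounded, the first term has mean $K(f,\varphi)$ and variance $O(\ell^3/n)$. The second is $o_P(n^{-1/2})$. $\square$

The next expansion follows the classical decomposition for partially linear models [15, 18]. The vector $K(f,\mathbf m)$ is defined componentwise.

**Lemma 5.** *If $n\ell^2\to\infty$, then $\mathbf W^\top\boldsymbol\Lambda\mathbf W/n\to\boldsymbol\Gamma$ in probability, and*

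$$
\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\{\boldsymbol\Gamma^{-1}+o_P(1)\}\Big\{\frac1{\sqrt n}\sum_i\boldsymbol\eta_i\epsilon_i+\sqrt n\,K(f,\mathbf m)+o_P(1)\Big\}.\tag{17}
$$

**Proof.** Write a column of $\mathbf W$ as $m+\eta$. Conditioning on the locations and using Lemmas 3 and 4, we obtain

$$
E(\eta^\top\mathbf H\eta)+E(\eta^\top\mathbf H\epsilon)^2\le CE\operatorname{tr}\mathbf H=o(n),
$$

$$
E(m^\top\boldsymbol\Lambda m)+E(m^\top\boldsymbol\Lambda\epsilon)^2+E(\eta^\top\boldsymbol\Lambda f)^2\le Cn\{K(m,m)+K(f,f)\}=o(n).
$$

The first assertion follows from the Cauchy–Schwarz inequality and the law of large numbers. Next,

$$
(m+\eta)^\top\boldsymbol\Lambda(f+\epsilon)=\eta^\top\epsilon+nK_n(f,m)-\eta^\top\mathbf H\epsilon+m^\top\boldsymbol\Lambda\epsilon+\eta^\top\boldsymbol\Lambda f.\tag{18}
$$

The last three terms are $o_P(\sqrt n)$. Now (3) and Lemma 4(c) give (17). $\square$

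### 3.3. The nonparametric component

Let $\mathcal H$ be the dual of $H^2(\Omega)$. We identify a function $x$ with the element $\varphi\mapsto\langle x,\varphi\rangle$ of $\mathcal H$. Let $\mathbf Z\sim N_q(0,\sigma^2\boldsymbol\Gamma^{-1})$. Let $\mathbb W$ be a centered Gaussian element of $\mathcal H$, independent of $\mathbf Z$, with $\operatorname{Var}\mathbb W(\varphi)=\sigma^2\|\varphi\|_\pi^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ell^2/\log n\to\infty$. Then $\|\hat f-f\|_\pi\to0$ in probability. If $\sqrt n\,b_n\to0$, then*

$$
\sqrt n\,(\hat{\boldsymbol\beta}-\boldsymbol\beta,\ \hat f-f)\xrightarrow{d}(\mathbf Z,\ \mathbb W-\mathbf m^\top\mathbf Z)\qquad\text{in }\mathbb R^q\times\mathcal H.\tag{19}
$$

*Conversely, if $f$ is not affine, then (19) implies $\sqrt n\,b_n\to0$.*

**Proof.** By (3),

$$
\hat f-f=S\epsilon-S\mathbf W(\hat{\boldsymbol\beta}-\boldsymbol\beta)-r_f+(Sf-u_f).
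$$

As in the proof of (16), $E\|\langle\epsilon,\cdot\rangle_n\|_*^2\le C/(n\ell^2)$, so $\|S\epsilon\|_\pi=o_P(1)$. On $\mathcal E$ we have $\|Sy\|_\pi^2\le2\|y\|_n^2$ for all $y$, and $\hat{\boldsymbol\beta}$ is consistent by (17) and Lemma 3(b). Lemmas 3(a) and 4(b) handle the last two terms. This proves consistency.

Let $(\varphi_j)$ be an orthonormal basis of $H^2(\Omega)$. The Sobolev embedding into bounded continuous functions gives $\sum_j\varphi_j(\mathbf p)^2\le C$ on $\Omega$. Define $\tilde u_j\in V$ by $a_n(\tilde u_j,v)=\langle\varphi_j,v\rangle$ for all $v\in V$. Then

$$
\langle Sy,\varphi_j\rangle=\langle y,\tilde u_j\rangle_n,\qquad a_n(\tilde u_j-u_{\varphi_j},\cdot)=-\delta_{u_{\varphi_j}}.
$$

Put $D_n=\sum_j\|\tilde u_j-\varphi_j\|_n^2$. Both $\|u_\varphi\|_\pi$ and $\|r_\varphi\|_\pi$ are at most $\|\varphi\|_\pi$. By (16), Lemma 3(a) and dominated convergence,

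$$
E(1_{\mathcal E}D_n)\le\frac C{n\ell^2}+2\sum_j\min\{\|\varphi_j\|_\pi^2,\,C\ell^3\}\to0.
$$

Given the locations, $n\sum_j\langle\epsilon,\tilde u_j-\varphi_j\rangle_n^2$ has mean $\sigma^2D_n$. It therefore tends to zero in probability. For a column $w=m+\eta$ of $\mathbf W$,

$$
\sum_j\langle w,\tilde u_j-\varphi_j\rangle_n^2\le\|w\|_n^2D_n,\qquad E\sum_j\{\langle w,\varphi_j\rangle_n-\langle m,\varphi_j\rangle\}^2\le C/n.
$$

Hence $Sw\to m$ in $\mathcal H$, in probability. Together with Lemma 4(b), these bounds give

$$
\begin{aligned}
\sqrt n\langle\hat f-f,\varphi\rangle+\sqrt n\langle\mathbf m,\varphi\rangle^\top(\hat{\boldsymbol\beta}-\boldsymbol\beta)
={}&\frac1{\sqrt n}\sum_i\epsilon_i\varphi(\mathbf p_i)-\sqrt n\,K(f,\varphi)\\
&+o_P(1+\sqrt n|\hat{\boldsymbol\beta}-\boldsymbol\beta|),
\end{aligned}\tag{20}
$$

uniformly over the unit ball of $H^2(\Omega)$.

The pairs $(\boldsymbol\eta_i\epsilon_i,\ \varphi\mapsto\epsilon_i\varphi(\mathbf p_i))$ are i.i.d., centered and square integrable in the separable Hilbert space $\mathbb R^q\times\mathcal H$. They therefore satisfy the central limit theorem. Their two components are uncorrelated, since $E(\boldsymbol\eta_i\mid\mathbf p_i)=0$. If $\sqrt n\,b_n\to0$, Lemma 3(b) removes the bias terms from (17) and (20), and (19) follows.

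Conversely, assume (19) and take $\varphi=f$ in (20). The left side and the first term on the right have the same normal limit, and the remainder is $o_P(1)$. The deterministic shift $\sqrt n\,K(f,f)$ must then tend to zero. Lemma 3(c) completes the proof. $\square$

**Remark 1.** The limiting variance of $\sqrt n\langle\hat f-f,\varphi\rangle$ is

$$
\sigma^2\{\|\varphi\|_\pi^2+\langle\mathbf m,\varphi\rangle^\top\boldsymbol\Gamma^{-1}\langle\mathbf m,\varphi\rangle\}.
$$

By the Woodbury identity, this covariance is $\sigma^2$ times the inverse of the operator $\varphi\mapsto\varphi-\mathbf m^\top(E\mathbf w_1\mathbf w_1^\top)^{-1}\langle\mathbf m,\varphi\rangle$. It is the infinite-dimensional counterpart of the matrix $\sigma^2\mathbf A$ in [12, Theorem 1].

### 3.4. The linear component

For $\hat{\boldsymbol\beta}$ alone the logarithm is not needed, and both conditions in (2) are necessary. The covariance $\sigma^2\boldsymbol\Gamma^{-1}$ is the semiparametric efficiency bound under Gaussian errors [6].

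**Theorem 2.** *Let Assumption 1 hold. Fix a non-affine $f$ and a density $\pi$ as in Assumption 2. The following are equivalent.*

*(a) For every $q\ge1$, every error law as in Section 2 and every covariate law satisfying Assumption 2,*

$$
\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N_q(0,\sigma^2\boldsymbol\Gamma^{-1}).
$$

*(b) $n\ell^2\to\infty$ and $\sqrt n\,b_n\to0$.*

**Proof.** Lemmas 3(b) and 5 show that (b) implies (a).

Assume (a), and suppose that $n\ell^2\le C_0$ along a subsequence. Constants may now depend on $C_0$. We show that the eigenvalues (5) are then spread out, and that this inflates the variance.

*Large eigenvalues.* Apply Lemma 4(a) with smoothing parameter $(\alpha n)^{-2}$, where $\alpha>0$ is a constant. Each $\kappa_j\le(\alpha n)^2$ contributes at least $1/2$ to the trace. The expected number of such indices is thus at most $2C\alpha n$, which is at most $n/4$ for small $\alpha$. Also $\lambda n^2\le C_0^2$. By Markov's inequality, with probability at least $1/2$, at least $n/2$ of the $\mu_j$ satisfy

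$$
\mu_j\ge t:=\frac{\alpha^2\lambda n^2}{1+\alpha^2C_0^2}.
$$

*Small eigenvalues.* Fix a small $\delta\le1/C_0$ and put $\rho=(\delta n)^{-1/2}$, so that $h\le\rho$. Place at least $c\delta n$ disjoint discs of radius $4\rho$ in $\Omega$. In the $j$th disc take a scaled smooth bump $\chi_j$, equal to one within distance $2\rho$ of the center and zero beyond $3\rho$. Then $\mathcal I\chi_j$ vanishes outside the disc, and equals one on the inner disc of radius $\rho$.

An inner disc contains no data location with probability at most $e^{-c/\delta}\le1/8$. So, with probability at least $3/4$, at least half of the inner discs are occupied. Let $u=\sum_jx_j\mathcal I\chi_j$, with the sum over occupied discs. Then $u^\top u\ge|x|^2$, and (10) gives $\|Lu\|^2\le C\rho^{-2}|x|^2$. By (4),

$$
u^\top\boldsymbol\Lambda u\le n\lambda\|Lu\|^2\le C\delta\lambda n^2\,u^\top u\le(t/2)\,u^\top u,
$$

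provided $\delta$ is small enough. By the min–max principle, at least $c_1n$ of the $\mu_j$ are then at most $t/2$, for a constant $c_1\in(0,1/2]$. The two spectral events hold together with probability at least $1/4$.

*Variance inflation.* Take $q=1$, with standard normal covariates and errors that are independent of each other and of the locations. Given the locations, the coordinates $\xi_j$ of $\mathbf W$ in the eigenbasis of $\boldsymbol\Lambda$ are i.i.d. standard normal. Given the whole design, $\sqrt n(\hat\beta-\beta)$ is normal with variance

$$
\frac{n\sum_j\mu_j^2\xi_j^2}{(\sum_j\mu_j\xi_j^2)^2}=\frac n{|\xi|^2}\Big(1+\frac{s^2}{\bar\mu^2}\Big).
$$

Here $\bar\mu$ and $s^2$ are the mean and variance of the $\mu_j$ under the weights $\xi_j^2/|\xi|^2$.

By the law of large numbers, $n/|\xi|^2\to1$ in probability. Moreover, with probability at least $1/4-o(1)$, both groups of eigenvalues have weight at least $c_1/2$. If $\bar\mu\le3t/4$, the large eigenvalues differ from $\bar\mu$ by at least $\bar\mu/3$. Otherwise the small ones do. On this event, therefore, $s^2/\bar\mu^2\ge c_1/18$.

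Shifting a centered normal law can only reduce the probability of $[-1,1]$. With $Z$ standard normal, it follows that along the subsequence

$$
\limsup P(\sqrt n|\hat\beta-\beta|\le1)\le\tfrac34P(|Z|\le1)+\tfrac14P\{|Z|\le(1+c_1/18)^{-1/2}\}<P(|Z|\le1).
$$

This contradicts (a). Hence $n\ell^2\to\infty$.

*Bias.* Now take $q=1$ and $w_i=f(\mathbf p_i)+\eta_i$, with independent standard normal $\eta_i$. By (17), statement (a) forces $\sqrt n\,K(f,f)\to0$. Lemma 3(c) then gives $\sqrt n\,b_n\to0$. $\square$

**Remark 2.** For quasi-uniform meshes, $N_{\mathcal T}\asymp h^{-2}$. Condition (b) then says that $N_{\mathcal T}\gg n^{1/4}$, that $\min(N_{\mathcal T},\lambda^{-1/2})=o(n)$, and that

$$
\lambda=o(n^{-1/2})\ \text{ if }\partial_\nu f=0,\qquad\lambda=o(hn^{-1/2}+n^{-2/3})\ \text{ otherwise.}
$$

The second bound interpolates between the fixed-mesh condition of [12] and $\lambda=o(n^{-2/3})$. The variance inflation in the proof is a penalized analogue of that found in [4] for series estimators with a number of terms proportional to $n$.

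At the new threshold, the limit has a nonzero mean generated entirely at the boundary.

**Proposition 1.** *Let Assumptions 1(i) and 2 hold, with $\partial\Omega$ of class $C^2$ and $\pi\in C^2(\bar\Omega)$. If $h=o(n^{-1/6})$ and $\lambda=c_*n^{-2/3}$ with $c_*>0$, then*

$$
\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N_q\Big(\frac{c_*^{3/4}}{\sqrt2}\,\boldsymbol\Gamma^{-1}\int_{\partial\Omega}\pi^{1/4}\,\partial_\nu f\,\partial_\nu\mathbf m,\ \ \sigma^2\boldsymbol\Gamma^{-1}\Big).
$$

**Proof.** Put $\rho=\lambda^{1/4}$. Then $h=o(\rho)$, so $\ell\sim\rho$ and Assumption 1(ii) holds. Let $U=(y,g)$ be as in the proof of Lemma 3, with $\varphi=f$. We approximate $U$ by an explicit boundary layer.

Here let $d$ be the signed distance, positive in $\Omega$. Choose a neighborhood of $\partial\Omega$ on which $d$ is $C^2$ and $\pi$ has a positive $C^2$ extension. Given $\delta>0$, take a smooth $\phi$, compactly supported in this neighborhood, with $\|\phi-\partial_\nu f\|_\partial\le\delta$. With $s=\pi^{1/4}d/(\sqrt2\rho)$, define

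$$
y^*=\frac{\rho\,\pi^{-1/4}\phi}{\sqrt2}e^{-s}(\sin s-\cos s),\qquad g^*=\frac{\rho\,\pi^{1/4}\phi}{\sqrt2}e^{-s}(\sin s+\cos s).
$$

For fixed $\phi$, differentiation gives

$$
\pi y^*-\tau\Delta g^*=O(\rho^2),\qquad g^*+\tau\Delta y^*=O(\rho^2)\qquad\text{in }\Omega,
$$

$$
\partial_\nu g^*=O(\rho),\qquad\partial_\nu y^*=-\phi+O(\rho)\qquad\text{on }\partial\Omega.
$$

On $\Omega_{\mathcal T}$, the derivatives of order $j\le2$ of both functions are $O(\rho^{1-j}e^{-c|d|/\rho})$. Let $U^*=(\mathcal Iy^*,\mathcal Ig^*)$. By (8), the interpolation error has $\|\cdot\|_\tau$ norm $O(h\rho^{1/2})=o(\rho^{3/2})$, and $\|U^*\|_\tau=O(\rho^{3/2})$. The set $\Omega_{\mathcal T}\setminus\Omega$ contributes at most $Ch\|U^*\|_\tau\|X\|_\tau$ to $B(U^*,X)$. Green's formula on $\Omega$ and (9) therefore give

$$
B(U^*,X)=\tau\int_{\partial\Omega}\phi\,v_2+o(\rho^{3/2})\|X\|_\tau.
$$

Comparing with (12), and using (9) and Lemma 2, we get $\|U-U^*\|_\tau\le\{C\delta+o(1)\}\rho^{3/2}$. Apply (9) again, and note that $\|\mathcal Ig^*-g^*\|_\infty=o(\rho)$. Since $\delta$ is arbitrary,

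$$
g/\rho\to2^{-1/2}\pi^{1/4}\partial_\nu f\qquad\text{in }L^2(\partial\Omega).
$$

By (10), (13) and (14), $K(f,\mathbf m)=\tau\int_{\partial\Omega}g\,\partial_\nu\mathbf m+O(\rho^{7/2})$. Since $\sqrt n\,\tau\rho=c_*^{3/4}$, the result follows from (17). $\square$

## 4. Hypothesis testing

Consider the hypothesis $H_0:\boldsymbol\beta=\boldsymbol\beta_0$. The residual vector of the fit is $\mathbf B\mathbf z$, where

$$
\mathbf B=\boldsymbol\Lambda-\boldsymbol\Lambda\mathbf W(\mathbf W^\top\boldsymbol\Lambda\mathbf W)^{-1}\mathbf W^\top\boldsymbol\Lambda.
$$

Set $\mathrm{RSS}=|\mathbf B\mathbf z|^2$ and $\hat\sigma^2=\mathrm{RSS}/n$. We use the Wald statistic

$$
T_n=\hat\sigma^{-2}(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)^\top\mathbf W^\top\boldsymbol\Lambda\mathbf W(\hat{\boldsymbol\beta}-\boldsymbol\beta_0).
$$

In applications $\lambda$ is selected from the data, a case not covered by Section 3. Throughout this section, Assumptions 1(i) and 2 hold and $h=o(n^{-1/6})$. We fix a deterministic sequence $\lambda_-$ with $n^{-2}\ll\lambda_-\ll n^{-2/3}$.

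### 4.1. Wald test with a data-driven smoothing parameter

**Proposition 2.** *Let $\hat\lambda\ge\lambda_-$ be any data-dependent choice with $\hat\lambda=o_P(n^{-2/3})$. For the fit at $\hat\lambda$,*

$$
\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N_q(0,\sigma^2\boldsymbol\Gamma^{-1}),
$$

*and $T_n\xrightarrow{d}\chi^2_q$ under $H_0$.*

**Proof.** Choose a deterministic $\lambda_+=o(n^{-2/3})$ with $\lambda_+\ge\max(h^4,\lambda_-)$ and $P(\hat\lambda\le\lambda_+)\to1$. We bound the terms in the proof of Lemma 5 uniformly on $[\lambda_-,\lambda_+]$. Subscripts $\pm$ denote evaluation at $\lambda_\pm$.

Assumption 1(ii) holds at $\lambda_+$, so Lemmas 3 and 4 give

$$
E(f^\top\boldsymbol\Lambda_+f+m^\top\boldsymbol\Lambda_+m)=o(\sqrt n),\qquad E(\eta^\top\mathbf H_-\eta+\epsilon^\top\mathbf H_-\epsilon)=o(n).
$$

By monotonicity and the Cauchy–Schwarz inequality, uniformly in $\lambda$,

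$$
\mathbf W^\top\boldsymbol\Lambda\mathbf W/n=\boldsymbol\Gamma+o_P(1),\qquad m^\top\boldsymbol\Lambda f=o_P(\sqrt n),\qquad|\mathbf H\epsilon|+|\boldsymbol\Lambda f|=o_P(\sqrt n).
$$

Let $Q(\lambda)$ be one of the last three terms of (18). Then

$$
E\sup_\lambda|Q(\lambda)|\le E|Q(\lambda_+)|+\int_{\lambda_-}^{\lambda_+}E|\lambda Q'(\lambda)|\,\frac{d\lambda}\lambda.
$$

Up to sign, $\lambda Q'(\lambda)$ is the same bilinear expression with matrix $\mathbf H\boldsymbol\Lambda$. The square of this matrix is bounded by both $\mathbf H$ and $\boldsymbol\Lambda_+$. For $\eta^\top\mathbf H\epsilon$, Lemma 4(a) thus bounds the right side by $C\lambda_-^{-1/4}=o(\sqrt n)$. For the other two terms, the right side is $o(n^{1/4}\log n)$.

It follows that $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\boldsymbol\Gamma^{-1}n^{-1/2}\sum_i\boldsymbol\eta_i\epsilon_i+o_P(1)$, uniformly in $\lambda$. Finally,

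$$
\mathbf B\mathbf z=\epsilon-\mathbf H\epsilon+\boldsymbol\Lambda f-\boldsymbol\Lambda\mathbf W(\hat{\boldsymbol\beta}-\boldsymbol\beta),
$$

so $\hat\sigma^2\to\sigma^2$ in probability, again uniformly. Both assertions follow. $\square$

### 4.2. Generalized cross-validation

A smoothing parameter that is optimal for prediction can be too large for inference on the linear part [11, 15]. This does not happen to GCV when the Neumann condition fails, because the boundary misfit forces it to smooth less. Let

$$
\mathrm{GCV}(\lambda)=n\,\mathrm{RSS}(\lambda)/(\operatorname{tr}\mathbf B)^2.
$$

**Proposition 3.** *Suppose that $\partial_\nu f$ is not a.e. zero on $\partial\Omega$, and let $\hat\lambda$ minimize GCV over $[\lambda_-,1]$. Then $\hat\lambda=o_P(n^{-2/3})$, so the conclusions of Proposition 2 hold.*

**Proof.** We have $0\preceq\mathbf B\preceq\boldsymbol\Lambda$, $\operatorname{tr}(\mathbf I-\mathbf B)\le q+\operatorname{tr}\mathbf H$ and $\mathbf B\mathbf z=\mathbf B(f+\epsilon)$. Given the design, $\epsilon^\top\mathbf B^2f$ is centered with variance at most $\sigma^2|\mathbf Bf|^2$. The nonnegative variable $\epsilon^\top(\mathbf I-\mathbf B^2)\epsilon$ has conditional mean at most $2\sigma^2\operatorname{tr}(\mathbf I-\mathbf B)$. By Lemma 4(a), for any deterministic sequence $\lambda\le1$,

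$$
\mathrm{RSS}(\lambda)=|\epsilon|^2+|\mathbf Bf|^2+O_P(|\mathbf Bf|)+O_P(\lambda^{-1/2}).\tag{21}
$$

First take $\lambda_0=\max(\lambda_-,h^4,n^{-4/5})$, which is $o(n^{-2/3})$. At this value, $|\mathbf Bf|^2\le f^\top\boldsymbol\Lambda f=o_P(\sqrt n)$ and $\operatorname{tr}\mathbf B=n-O_P(n^{2/5})$. Hence

$$
n\,\mathrm{GCV}(\lambda_0)=|\epsilon|^2+o_P(\sqrt n).\tag{22}
$$

Next fix $\delta>0$ and $\theta\in(0,1)$, and take $\lambda_1=\delta n^{-2/3}$. Below, superscripts indicate the smoothing parameter, and matrices are evaluated at $\lambda_1$. Inserting the minimizer of (4) at $\lambda_1$ into the criterion at $\theta\lambda_1$ gives

$$
K_n^{\theta\lambda_1}(f,f)\le\|\boldsymbol\Lambda f\|_n^2+\theta K_n^{\lambda_1}(f,f).
$$

Both parameters eventually exceed $h^4$, so the inequality in Assumption 1(ii) holds for both with constant $1/2$. By Lemmas 3 and 4(c), with $c,C$ independent of $\theta$,

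$$
\|\boldsymbol\Lambda f\|_n^2\ge(c\theta^{3/4}-C\theta)\lambda_1^{3/4}+o_P(n^{-1/2}).
$$

Choose $\theta$ so that the bracket is positive.

The proof of Lemma 5 gives $\mathbf W^\top\boldsymbol\Lambda f=O_P(\sqrt n)$ at $\lambda_1$, and hence $|\mathbf Bf-\boldsymbol\Lambda f|=O_P(1)$. By (21), there is $c_\delta>0$ such that $\mathrm{RSS}(\lambda_1)\ge|\epsilon|^2+c_\delta\sqrt n$ with probability tending to one.

The residual sum of squares of a penalized least squares fit is nondecreasing in $\lambda$. Thus $n\,\mathrm{GCV}(\lambda)\ge\mathrm{RSS}(\lambda)\ge\mathrm{RSS}(\lambda_1)$ for all $\lambda\ge\lambda_1$. Comparison with (22) gives $P(\hat\lambda\ge\delta n^{-2/3})\to0$. $\square$

## 5. Discussion

Theorems 1 and 2 carry the limit theory of [12] from a fixed finite element model to an infinite-dimensional one, and replace a sufficient condition on $\lambda$ by sharp conditions on the mesh and $\lambda$ together. The case $\partial_\nu f\neq0$ is not exceptional: the test field in the simulations of [12] is of this type.

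The results have some limits. We assume an i.i.d. design, whereas the fixed-mesh results of [12] are conditional on the design. The condition on $\boldsymbol\Gamma$ excludes covariates that are functions of location alone; for a smooth covariate of this kind, $\boldsymbol\beta$ is not identifiable when $f$ is unrestricted. Theorem 1 concerns smooth averages of the field rather than point values, and we have not shown that its logarithmic factor is necessary. The behavior of GCV when $\partial_\nu f=0$, and of the sign-flip tests of [5, 12, 13] under mesh refinement, is left open.
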